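\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem*{ex}{Examples}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ers}[1]{\mathopen{\sslash}#1\mathclose{\sslash}_d}

\title{Sharp Convergence Rates in the Computation of\\
Chebyshev Polynomials of the Second Kind}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-12mm}

\begin{abstract}
Foucart and Lasserre approximate the monic polynomials of least weighted
$L_1$-norm on a finite union of intervals by solutions of semidefinite
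programs of increasing level $d$. They prove convergence, up to
subsequences and without a rate. We show that the distance to the set of
minimizers is $O(d^{-2}+\omega(1/d)/d)$, where $\omega$ is the modulus of
continuity of the reciprocal of the weight, and that neither term can be
improved. We also bound the error on the minimum a priori and find its
exact asymptotic constant. When there are several minimizers, this
constant tells which of them can occur as limits.
\end{abstract}

\section{Introduction}

Let $N\ge1$, let $w$ be a positive continuous function on
\[
K=\bigcup_{\ell=1}^L I_\ell,\qquad I_\ell=[a_\ell,b_\ell],\qquad
a_1<b_1<a_2<\cdots<a_L<b_L,
\]
and set $\rho=1/w$. The $N$th Chebyshev polynomials of the second kind for
$K$ and $w$ are the solutions of
\begin{equation}\label{genuine}
m:=\min_{P(x)=x^N+\cdots}\|P\|_1,\qquad\text{where }\|P\|_1=\int_K|P|\rho .
\end{equation}
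There may be more than one, and we write $\cM$ for the set they form.
Problems of this type are classically tied to Markov's moment problem
\cite{KN}. On a single interval, best $L_1$-approximants can be computed
by linear programming and Newton iterations, see \cite{NT}.

For unions of intervals, Foucart and Lasserre \cite{FL}, building on
\cite{FL0}, replace $\|\cdot\|_1$ by an \emph{ersatz norm} on the space
$\bP_N$ of real polynomials of degree at most $N$. For $d\ge N$, and with
$T_n^\ell$ standing for the usual Chebyshev polynomial $T_n$ transplanted
to $I_\ell$, this norm is
\begin{align}\label{ersatz}
\ers{P}=\min_{y^{\ell,\pm}\in\bR^{d+1}}\ \sum_{\ell=1}^L
(y_0^{\ell,+}+y_0^{\ell,-})\quad\text{s.to}\quad
&y_n^{\ell,+}-y_n^{\ell,-}=\int_{I_\ell}T_n^\ell P\rho,\quad n=0:d,\\
\nonumber\text{and}\quad&\big[y^{\ell,\pm}_{|i-j|}\big]_{i,j=0}^d\succeq0 .
\end{align}
Its minimum $m_d$ over monic polynomials of degree $N$ is given by a
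semidefinite program. Any minimizer $\cV_d$ is called an ersatz Chebyshev
polynomial. One has $m_d\le m\le\|\cV_d\|_1$, so that
$\delta_d:=1-m_d/\|\cV_d\|_1$ measures the error a posteriori. The
convergence theorem \cite[Theorem 5]{FL} states that a subsequence of
$(\cV_d)$ tends to an element of $\cM$, and that the whole sequence does
when $\cM$ is a singleton. As its authors point out, it gives no guidance
on the choice of $d$. We are not aware of a later quantitative version.
Rates for other moment hierarchies have been derived from effective
Positivstellens\"atze, for values in \cite{STL,GM} and for minimizers of
polynomials in \cite{Sch}. The general result of \cite{GM} assumes that
the dual problem is solved by a polynomial, whereas the dual solution of
\eqref{genuine} is a sign function.

Our main contribution is the order of convergence of the polynomials. If
$\omega$ is the largest of the moduli of continuity of $\rho$ on the
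$I_\ell$, we prove in Theorem \ref{ThmRate} that
\begin{equation}\label{rate}
\dist(\cV_d,\cM)\le C\eta_d,\qquad\text{where }
\eta_d:=\frac1{d^2}+\frac{\omega(1/d)}{d}.
\end{equation}
Here and below, distances refer to a fixed norm $\|\cdot\|$ on $\bP_N$.
No uniqueness or nondegeneracy is assumed. The rate is $d^{-2}$ for
Lipschitz weights, $d^{-1-\alpha}$ for $\alpha$-H\"older weights, and
$o(1/d)$ in all cases. It does not follow from an estimate on the minima:
these differ by order $d^{-2}$ and the objective grows only quadratically
away from $\cM$, so that route stops at $1/d$. Section \ref{SecSharp} shows
that the first term in \eqref{rate} is needed even when $w=1$. For
non-Lipschitz classes of weights, it shows that no procedure using the
same moments can do better than the second term.

Our other contribution concerns the minima and the limit of $(\cV_d)$.
While the constant in \eqref{rate} is not explicit, Theorem
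\ref{ThmApriori} gives a fully explicit bound $\delta_d=O(N^2/d^2)$.
Theorem \ref{ThmAsym} then establishes that
\begin{equation}\label{DefE}
\lim_{d\to\infty}d^2(m-m_d)=\max_{\cU\in\cM}E(\cU),\qquad
E(\cU):=\frac{2\pi^2}{3}\sum_{\ell=1}^L\
\sum_{\substack{\xi\in I_\ell\\ \cU(\xi)=0}}
\frac{(\xi-a_\ell)(b_\ell-\xi)}{w(\xi)}\,|\cU'(\xi)|,
\end{equation}
and that every cluster point of $(\cV_d)$ maximizes $E$ on $\cM$. Hence
the whole sequence converges as soon as this maximizer is unique, even if
$\cM$ is infinite. This is reminiscent of the way best $L_p$-approximants
single out one best $L_1$-approximant as $p\downarrow1$, see \cite{LR}.

\section{The ersatz norm}

All our arguments go through the dual of \eqref{ersatz}. Let $\cG_d$ be the
set of functions $g:K\to[-1,1]$ whose restriction to each $I_\ell$ belongs
to $\bP_d$.

\begin{prop}\label{PropDual}
For $P\in\bP_N$, one has
\begin{equation}\label{dual}
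\ers P=\max_{g\in\cG_d}\int_K gP\rho .
\end{equation}
Moreover, given $\cV_d$, there are $g\in\cG_d$ and a signed measure $\mu$
on $K$ such that
\begin{align}
\label{c1}&\int_K gx^N\rho=|\mu|(K)=m_d,\qquad
\int_K gQ\rho=0\quad\text{for all }Q\in\bP_{N-1},\\
\label{c2}&\int_{I_\ell}q\,d\mu=\int_{I_\ell}q\,\cV_d\,\rho
\quad\text{for all }q\in\bP_d\text{ and all }\ell=1:L,\\
\label{c3}&d\mu=g\,d|\mu|,\qquad |g|=1\text{ on the support of }\mu .
\end{align}
\end{prop}

\begin{proof}
By the Carath\'eodory--Toeplitz theorem, $[y_{|i-j|}]_{i,j=0}^d\succeq0$
exactly when $y_0,\dots,y_d$ are the cosine moments of a nonnegative
measure on $[0,\pi]$. Thus $\ers P$ is the least total variation of a
signed measure having the same moments as $P\rho\,dx$ up to order $d$ on
each $I_\ell$. The Hahn--Banach and Riesz theorems give \eqref{dual}.

The functionals $P\mapsto\int_K gP\rho$, $g\in\cG_d$, form a compact
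convex set, which by \eqref{dual} is the dual unit ball of $\ers\cdot$.
This ball contains the functional sending $P$ to $m_d$ times its
coefficient of $x^N$, which provides $g$. Let $\mu$ be an optimal measure
for $P=\cV_d$. Then \eqref{c1} and \eqref{c2} hold. They imply
$\int g\,d\mu=|\mu|(K)$, hence \eqref{c3}.
\end{proof}

Lower bounds for $\ers P$ therefore come from approximating $\sgn P$ by
elements of $\cG_d$. Smoothing with the classical Bohman--Korovkin kernel
leads to the following estimate.

\begin{thm}\label{ThmApriori}
Let $\kappa=\max_\ell\,(\max_{I_\ell}w/\min_{I_\ell}w)$. For all $d\ge N$
and all $P\in\bP_N$,
\[
0\le\|P\|_1-\ers P\le\kappa\pi^2\Big(\frac{N+1}{d+1}\Big)^2\|P\|_1 .
\]
In particular, $\delta_d\le\eps$ whenever
$d+1\ge\pi(N+1)\sqrt{\kappa/\eps}$.
\end{thm}

\begin{proof}
Since $|P|-gP\ge0$ for $g\in\cG_d$, it is enough to treat $K=[-1,1]$ and
$w=1$. Put $p(\theta)=P(\cos\theta)\sin\theta$,
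$f(\theta)=P(\cos\theta)|\sin\theta|$, and $\sigma=\sgn f$. On the circle,
$f''$ is a measure with density $\pm p''$ and two atoms of sizes
$2|p'(0)|$ and $2|p'(\pi)|$. As $p'$ vanishes somewhere in $(0,\pi)$, we
have $|p'(0)|+|p'(\pi)|\le\int_0^\pi|p''|$. By Bernstein's inequality in
$L_1$, the total variation of the measure $f''$ is thus at most
$2(N+1)^2\int_{-\pi}^\pi|f|$. Hence
\begin{equation}\label{second}
\int_{-\pi}^\pi|f(\theta+t)-2f(\theta)+f(\theta-t)|\,d\theta
\le2t^2(N+1)^2\int_{-\pi}^\pi|f| .
\end{equation}
Consider the even nonnegative kernel
\[
\Gamma(t)=\frac1{\pi(d+1)}\bigg|\int_{-(d+1)/2}^{(d+1)/2}
\cos\Big(\frac{\pi u}{d+1}\Big)e^{\imath ut}\,du\bigg|^2,\qquad t\in\bR .
\]
Plancherel's theorem gives $\int\Gamma=1$,
$\int t^2\Gamma(t)\,dt=\pi^2/(d+1)^2$, and
$\int\Gamma(t)e^{\imath nt}dt=0$ for $|n|\ge d+1$. Consequently
$(\Gamma*\sigma)(\theta)=g(\cos\theta)$ for some $g\in\cG_d$, and
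\eqref{second} yields
\[
2\int_{-1}^1(|P|-gP)=\int_{-\pi}^\pi\sigma\,(f-\Gamma*f)
\le\pi^2\Big(\frac{N+1}{d+1}\Big)^2\int_{-\pi}^\pi|f| .
\]
The last integral equals $2\|P\|_1$, so the result follows from
\eqref{dual}.
\end{proof}

Finer results call for a better approximation of sign functions. We use
the function
\[
H(y)=\frac{\sin^2\pi y}{\pi^2}
\bigg(\frac2y+\sum_{n\ne0}\frac{\sgn n}{(y-n)^2}\bigg),
\]
studied by Vaaler \cite{Vaa} after Beurling. It is odd and entire of
exponential type $2\pi$. From
$\sum_{n\in\mathbb Z}(y-n)^{-2}=\pi^2/\sin^2\pi y$, one gets
\[
1-H(y)=\frac{\sin^2\pi y}{\pi^2}\int_0^\infty
e^{-yt}\big(t\coth(t/2)-2\big)\,dt,\qquad y>0 .
\]
Since $0\le t\coth(t/2)-2\le\min\{t,t^2/6\}$, it follows that $H=\sgn$ on
the integers and that
\begin{equation}\label{Hdecay}
|H(y)|\le1,\qquad|H(y)-\sgn y|+|H'(y)|\le C(1+|y|)^{-3},\qquad y\in\bR .
\end{equation}
Fourier transforms will be taken with the kernel $e^{-2\pi\imath yz}$. By
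the Paley--Wiener--Schwartz theorem, an entire function of type at most
$2\pi$ that is bounded on $\bR$ has its transform supported in $[-1,1]$.
We now periodize $H$, in the manner of \cite{Vaa}.

\begin{lem}\label{LemS}
Let $\sigma:[-1,1]\to\{\pm1\}$ be a step function with jumps at the points
$\cos\theta_j$, where $\theta_1,\dots,\theta_\nu\in(0,\pi)$ and $\nu\ge1$.
Set $\Delta(\theta)=\min_j|\theta-\theta_j|$. For each $n\ge1$, there is
$S\in\bP_n$ with $|S|\le1$ on $[-1,1]$ such that, for almost all
$\theta\in[0,\pi]$,
\begin{align}
\label{S1}&|\sigma-S|(\cos\theta)\le\sum_{j=1}^\nu|H-\sgn|
\Big(\frac{n(\theta-\theta_j)}{2\pi}\Big)+\frac C{n^3},\\
\label{S2}&|\sigma-S|(\cos\theta)+\frac1n\Big|\frac{d}{d\theta}
S(\cos\theta)\Big|\le\frac{C}{(1+n\Delta(\theta))^3}.
\end{align}
The constant depends only on a lower bound for the mutual distances of
$0,\theta_1,\dots,\theta_\nu,\pi$.
\end{lem}

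\begin{proof}
Let $\vartheta$ run over all jumps of $\sigma\circ\cos$ on $\bR$, let
$\eps_\vartheta$ be the value to the right of $\vartheta$, and define the
even periodic function
\[
G(\theta)=\sigma(\cos\theta)+\sum_\vartheta\eps_\vartheta\,(H-\sgn)
\Big(\frac{n(\theta-\vartheta)}{2\pi}\Big).
\]
For $r\ne0$, the $r$th Fourier coefficient of the first term is
$\sum_{|\vartheta|<\pi}\eps_\vartheta e^{-\imath r\vartheta}/(\pi\imath r)$.
The transform of $H-\sgn$ equals $-1/(\pi\imath z)$ for $|z|>1$, so the
second term has the opposite coefficient when $|r|>n$. Thus $G$ agrees
almost everywhere with a cosine polynomial of degree at most $n$. If
$\theta_j$ is the jump closest to $\theta$, then \eqref{Hdecay} shows that
$G(\theta)=\pm H(n(\theta-\theta_j)/(2\pi))+O(n^{-3})$, where the
remainder has derivative $O(n^{-2})$. It remains to set
$S(\cos\theta)=G(\theta)/(1+Cn^{-3})$.
\end{proof}

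\section{Convergence of the ersatz polynomials}

We first describe $\cM$, following the proof of \cite[Proposition 7]{FL}.
Let $s$ be the sign on $K$ of one element of $\cM$. Optimality means that
\begin{equation}\label{orth}
\int_K sQ\rho=0\qquad\text{for all }Q\in\bP_{N-1}.
\end{equation}
Hence $\int_K sP\rho=m$ for every monic $P$ of degree $N$, and $P\in\cM$
if and only if $sP\ge0$ on $K$. By \eqref{orth}, no element of $\cM$ has a
nonconstant real factor that is nonnegative on $K$. Its roots are
therefore simple and lie in $(a_1,b_L)$, with at most one in each closed
gap $[b_\ell,a_{\ell+1}]$. Let $\xi_1,\dots,\xi_k$ be the jumps of $s$ in
the interior of $K$ and let $G_{k+1},\dots,G_N$ be the closed gaps across
which $s$ changes sign. We obtain
\begin{equation}\label{M}
\cM=\bigg\{\prod_{j\le k}(x-\xi_j)\prod_{j>k}(x-\zeta_j):\
\zeta_j\in G_j\text{ for }j=k+1:N\bigg\}.
\end{equation}
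By Theorem \ref{ThmApriori}, $\|\cV_d\|_1\to m$, so
$\dist(\cV_d,\cM)\to0$ by compactness, uniformly in the choice of $\cV_d$.
The points $\xi_j$ and the gaps $G_j$ are pairwise disjoint. For large $d$,
the roots $x_1,\dots,x_N$ of $\cV_d$ are thus real and uniformly separated,
and can be labeled so that $x_j\to\xi_j$ for $j\le k$ and
$\dist(x_j,G_j)\to0$ for $j>k$. Our main result gives the speed of these
convergences.

\begin{thm}\label{ThmRate}
There is a constant $C$, depending only on $K$, $N$, and $w$, such that
every ersatz Chebyshev polynomial of level $d\ge N$ satisfies
\[
\dist(\cV_d,\cM)\le C\eta_d\qquad\text{and}\qquad
0\le\|\cV_d\|_1-m\le C\eta_d^2 .
\]
More precisely, for large $d$, one has $|x_j-\xi_j|\le C\eta_d$ for
$j\le k$ and $\dist(x_j,G_j)\le Cd^{-2}$ for $j>k$.
\end{thm}

In the rest of the section, $d$ is large, $V=\cV_d$, and $g,\mu$ are as in
Proposition \ref{PropDual}. Positive constants $c,C$ do not depend on $d$
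or on these choices. A polynomial depending on $d$ is called \emph{tame}
if its degree and coefficients stay bounded. When working on one of the
$I_\ell$, we map it affinely onto $I=[-1,1]$, which only affects
constants. Our starting point is the following consequence of Theorem
\ref{ThmApriori}:
\begin{equation}\label{energy}
\int_K|V|\big(|\sgn V-g|+|\sgn V-s|\big)\rho
=(\|V\|_1-m_d)+(\|V\|_1-m)\le\frac C{d^2}.
\end{equation}
We begin with the roots attached to the gaps.

\begin{lem}\label{LemGap}
For $j>k$, one has $\dist(x_j,G_j)\le Cd^{-2}$.
\end{lem}

\begin{proof}
If $x_j\notin G_j$, we may assume that $x_j=1-t\in I$ with $t>0$ small.
Write $u=1-x$. Fix $\gamma\in(0,1)$ so that $J=[1-\gamma,1]$ contains no
$\xi_i$, and let $J'=[1-\gamma/2,1]$. After changing the signs of
$V,s,g,\mu$ if necessary, we have $s=1$ on $J$ and $V=(u-t)R$, where
$R\in\bP_{N-1}$ satisfies $c\le R\le C$ on $J$ and $|R|\le C|V|$ on
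$K\setminus J$. By \eqref{c1} and \eqref{orth}, $\int_KR(s-g)\rho=0$, so
\eqref{energy} gives
\[
\int_J(1-g)\le Cd^{-2}.
\]
By Bernstein's inequality, $g\circ\cos$ is $d$-Lipschitz. If
$g(\cos\theta_0)=-1$ with $\cos\theta_0\in J'$ and
$\theta_0\in[0,\pi]$, then $g\circ\cos\le0$ on $[\theta_0,\theta_0+1/d]$,
and the last display forces $\theta_0\le C/d$. Moreover, points where
$g=1$ and points where $g=-1$ are at least $2/d$ apart in the variable
$\theta$. In view of \eqref{c3}, there is $u_0=C_0d^{-2}$ such that the
restriction of $\mu$ to $J'$ is nonnegative where $u>u_0$ and has a
bounded number of sign changes. We can thus find $0\le r\le C$ and
$u_1,\dots,u_r\in[0,u_0]$ with $\prod_{i=1}^r(u-u_i)\,d\mu\ge0$ on $J'$.

Let $n=\lfloor\lambda d\rfloor$ for a small constant $\lambda>0$, and set
\[
\Phi=\frac{1-T_n(x)}{n^2(1-x)},\qquad q=\Phi^{r+3}\prod_{i=1}^r(u-u_i).
\]
On $I$ we have $0\le\Phi\le\min\{1,2/(n^2u)\}$. We also have $\Phi\ge1/2$
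for $u\le n^{-2}$, because $|T_n''|\le n^4/3$. For $\lambda$ small,
$\deg q\le d$ and $u_0\le C_0\lambda^2n^{-2}\le n^{-2}/4$. Then $q\ge0$
for $u\ge u_0$, $q\ge cn^{-2r}$ for $n^{-2}/2\le u\le n^{-2}$, and
$|q|\le\max\{u,u_0\}^r\Phi^{r+3}$ on $I$. Therefore
\[
\int_J u\,qR\rho\le Cn^{-2r-4},\qquad
\int_J qR\rho\ge cn^{-2r-2}-Cu_0^{r+1},
\]
with constants independent of $\lambda$. We fix $\lambda$ so small that
the second lower bound is at least $(c/2)n^{-2r-2}$. Since $q\,d\mu\ge0$
on $J'$ and $|q|\le Cn^{-2r-6}$ on $I\setminus J'$, \eqref{c2} gives
\[
-Cn^{-2r-6}\le\int_Iq\,d\mu=\int_IqV\rho
\le Cn^{-2r-4}-\frac c2\,t\,n^{-2r-2}.
\]
We conclude that $t\le Cn^{-2}$.
\end{proof}

We turn to the interior roots. Let $\sigma$ be obtained from $s$ by moving
each jump $\xi_j$ to $x_j$, and let $e=\sigma-g$. By Lemma \ref{LemGap},
$\sigma=\sgn V$ on $K$ outside a set $X$ of measure $O(d^{-2})$ on which
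$|V|=O(d^{-2})$. In particular, $Ve\ge0$ outside $X$. We also have
\begin{equation}\label{e}
\int_K|Ve|+\int_K|V||\sigma-s|\le\frac C{d^2},\qquad
\int_K|e|\le\frac Cd .
\end{equation}
The first bound comes from \eqref{energy}. The second follows from the
first, as $|V|\ge c/d$ at distance at least $1/d$ from the roots. We shall
show that suitable \emph{signed} averages of $e$ are $O(\eta_d)$ rather
than merely $O(1/d)$.

Consider an interval $I$ containing some of the $\xi_j$, say
$\xi_1,\dots,\xi_\nu$. Write $x_j=\cos\theta_j$ for $j\le\nu$ and
$A=\prod_{j\le\nu}(x-x_j)$. Projecting the roots $x_j$, $j>k$, onto their
gaps changes $V$ by $O(d^{-2})$. The resulting polynomial has separated
roots, and those lying in $(-1,1)$ are $x_1,\dots,x_\nu$. Hence
\begin{equation}\label{A}
(1-x^2)|A|\le C|V|+Cd^{-2}\qquad\text{on }I.
\end{equation}
We need a pair of conjugate trigonometric polynomials which both vanish at
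the $\theta_j$, the first one being nonnegative.

\begin{lem}\label{LemMult}
There is a tame real polynomial $\alpha(z)=\sum_i\alpha_iz^i$ such that
the tame real polynomials $\phi,\psi$ defined by
$\alpha(\exp(\imath\theta))=\phi(\cos\theta)+\imath\sin\theta\,\psi(\cos\theta)$
satisfy
\[
cA^2\le\phi\le CA^2\qquad\text{and}\qquad|\psi|\le C|A|\qquad\text{on }I.
\]
\end{lem}

\begin{proof}
With $Z=\{\exp(\pm\imath\theta_j):j\le\nu\}$, set
\[
B(z)=\prod_{\zeta\in Z}(z-\zeta),\qquad
D(z)=B(z)\Big(1+\sum_{\zeta\in Z}\frac{\zeta+z}{\zeta-z}\Big).
\]
The last factor has real part at least one in the unit disk and equal to
one on the unit circle, apart from its simple poles. Thus $D$ is a real
polynomial without zeros in the closed disk, and
$\operatorname{Re}(B/D)=|B|^2/|D|^2$ on the circle. Write $1/D=h+B\beta$,
where $h$ is the Lagrange interpolant of $1/D$ on $Z$. Then $\beta$ is a
real rational function with denominator $D$.

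As $d\to\infty$, the set $Z$ tends to a set of $2\nu$ distinct points.
Hence $B,D,h,\beta$ converge uniformly on the closed disk to the
corresponding objects for that set. A fixed Taylor polynomial $\beta_0$ of
the limit of $\beta$ therefore satisfies $|\beta-\beta_0|\le|D|^{-2}/2$ on
the circle for all large $d$. The tame polynomial $\alpha=B(h+B\beta_0)$
vanishes on $Z$, and $\operatorname{Re}\alpha\ge|B|^2/(2|D|^2)$ on the
circle. Since $|B(\exp(\imath\theta))|=2^\nu|A(\cos\theta)|$, we get
$\phi\ge cA^2$. Finally, $\phi$ and $\psi$ vanish at $x_1,\dots,x_\nu$ and
$\phi\ge0$ on $I$, so $A^2$ divides $\phi$ and $A$ divides $\psi$, with
tame quotients.
\end{proof}

Fix an integer $M\ge\max\{N,\deg\alpha\}$ independent of $d$. Let $S$ be
given by Lemma \ref{LemS} for $\sigma$ on $I$ with $n=d-M-1$, and put
$v=S-g=e-(\sigma-S)$. As $|V|+|A|\le C\Delta(\theta)$ at $x=\cos\theta$,
\eqref{S2} implies
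\begin{equation}\label{Sint}
\int_I\big(|\sigma-S|+|VS'|\big)\le\frac Cd,\qquad
\int_I|V||\sigma-S|\le\frac C{d^2},\qquad
\int_IA^2|V||\sigma-S|\le\frac C{d^3}.
\end{equation}
The regularity of the weight enters only through the next integration by
parts.

\begin{lem}\label{LemParts}
If $R$ is tame and $Y=(1-x^2)RV$, then
\[
\bigg|\int_IYg'\rho-\int_IY'e\rho\bigg|\le C\,\frac{\omega(1/d)}d .
\]
\end{lem}

\begin{proof}
By \eqref{e} and \eqref{Sint}, $\int_I|v|\le C/d$ and
$\int_I|Vv|\le C/d^2$. Bernstein's inequality in $L_1$, applied to
$\sin\theta\,(Vv)(\cos\theta)$, reads
\[
\int_I\big|xVv-(1-x^2)(Vv)'\big|\frac{dx}{\sqrt{1-x^2}}
\le(d+N+1)\int_I|Vv|\le\frac Cd .
\]
Hence $\int_I(1-x^2)|Vv'|\le C/d$, and \eqref{Sint} gives
$\int_I|Yg'|\le C/d$. The piecewise linear interpolant $\rho_*$ of $\rho$
with step $1/d$ satisfies $|\rho-\rho_*|\le C\omega(1/d)$ and
$|\rho_*'|\le Cd\,\omega(1/d)$. Since $Y$ vanishes at $\pm1$ and at the
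jumps of $\sigma$, we have $\int_I(Y\rho_*)'\sigma=0$, so
\[
\int_IYg'\rho_*=\int_I(Y\rho_*)'e=\int_IY'e\rho_*+\int_IYe\rho_*' .
\]
The last term is $O(\omega(1/d)/d)$ by \eqref{e}. Replacing $\rho_*$ by
$\rho$ in $\int_IYg'\rho_*$ and in $\int_IY'e\rho_*$ creates errors of the
same order.
\end{proof}

By \eqref{c3}, every point of the support of $\mu$ is an extremum of $g$,
so that
\begin{equation}\label{crit}
(1-x^2)g'=0\qquad\text{on the support of $\mu$ in $I$}.
\end{equation}
We wish to insert multiples of $(1-x^2)g'$ in \eqref{c2}, but their
degrees are slightly too large. What remains of \eqref{c2} for
$q=\sum_{n\le d+M}q_nT_n$ is
\begin{equation}\label{excess}
\bigg|\int_IqV\rho-\int_Iq\,d\mu\bigg|\le C\max_{n>d}|q_n| .
\end{equation}
The heart of the proof is thus a bound on the last Chebyshev coefficients
of $g$.

\begin{lem}\label{LemTop}
If $g=\sum_{n\le d}g_nT_n$ on $I$, then
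$\tau:=\max_{d-M\le n\le d}|g_n|\le C\eta_d/d$.
\end{lem}

\begin{proof}
Because $(1-x^2)T_n'(x)=n\sin\theta\sin n\theta$ at $x=\cos\theta$, we have
\[
\phi g+\frac1d(1-x^2)\psi g'=\frac12\sum_{i\le M}\sum_{n\le d}\alpha_ig_n
\Big[\Big(1+\frac nd\Big)T_{|n-i|}+\Big(1-\frac nd\Big)T_{n+i}\Big].
\]
When $n+i>d$, one has $1-n/d\le M/d$. So the coefficients of index larger
than $d$ of
\[
q=\phi\,(S-g)-\frac1d(1-x^2)\psi g'
\]
are $O(\tau/d)$. By \eqref{c3} and \eqref{crit},
$\int_Iq\,d\mu=\int_I\phi\,(Sg-1)\,d|\mu|\le0$. Setting
$Y=(1-x^2)\psi V$, we deduce from \eqref{excess} that
\[
\int_I\phi Vv\rho\le\frac1d\int_IYg'\rho+\frac{C\tau}d .
\]
From $|\psi|\le C|A|$ and \eqref{A}, we get $|Y'|\le C|V|+Cd^{-2}$. Lemma
\ref{LemParts} and \eqref{e} then give $|\int_IYg'\rho|\le C\eta_d$.
Furthermore, the negative part of $Vv$ is at most
$|V||\sigma-S|+2|V|\mathbf 1_X$, whose integral against $\phi$ is
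$O(d^{-3})$ by \eqref{Sint}. Altogether,
\[
\int_IA^2|Vv|\le C\int_I\phi|Vv|\rho\le C\,\frac{\eta_d+\tau}d .
\]
With $W=(1-x^2)A^2V$, it follows that every Chebyshev coefficient of $Wv$
is $O((\eta_d+\tau)/d)$. The polynomial $W$ is tame, and its degree $n_0$
and leading Chebyshev coefficient $W_{n_0}\ne0$ do not depend on $d$. For
$d-M\le n\le d$, since $\deg S<d-M$, the coefficient of index $n+n_0$ of
$Wv$ equals $-W_{n_0}g_n/2$ plus a combination of $g_{n+1},\dots,g_d$ with
bounded coefficients. A descending induction on $n$ yields
$\tau\le C(\eta_d+\tau)/d$, and the term $C\tau/d$ is absorbed for large
$d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmRate}]
Let $j\le k$, let $I$ be the interval containing $\xi_j$, and let
$R=V/(x-x_j)$. The polynomial $q=(1-x^2)Rg'$ is the product of
$\sum_nng_n\sin n\theta$ and of the sine polynomial
$\sin\theta\,R(\cos\theta)$ of degree $N$. Its coefficients of index
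larger than $d$ are therefore $O(d\tau)=O(\eta_d)$, by Lemma \ref{LemTop}.
Using \eqref{crit}, \eqref{excess}, and Lemma \ref{LemParts}, we obtain
\[
\int_IY'e\rho=O(\eta_d),\qquad\text{where }Y=(1-x^2)RV .
\]
Now $Y'=((1-x^2)R)'V+(1-x^2)V'R$, so $|Y'-c_jR|\le C|V|$ on $I$, where
$c_j=(1-x_j^2)V'(x_j)$ stays away from zero. Besides, $|R|\le C|V|$ on
$K\setminus I$. Thus \eqref{e} gives $\int_KRe\rho=O(\eta_d)$. As
$\deg R<N$, \eqref{c1} and \eqref{orth} turn this into
\[
\int_KR\,(\sigma-s)\rho=O(\eta_d).
\]
The function $\sigma-s$ is a constant $\pm2$ between $x_i$ and $\xi_i$ for
each $i\le k$, and vanishes elsewhere. On the segments with $i\ne j$ we
have $|R|\le C|V|$, so they contribute $O(d^{-2})$ by \eqref{e}. On the
$j$th segment, $R$ has constant sign and $|R|\ge c$. Hence
$|x_j-\xi_j|\le C\eta_d$.

Together with Lemma \ref{LemGap} and \eqref{M}, this proves
$\dist(V,\cM)\le C\eta_d$. It also shows that $\sgn V\ne s$ only on a set
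of measure $O(\eta_d)$ where $|V|=O(\eta_d)$, whence
$\|V\|_1-m=\int_K|V||\sgn V-s|\rho\le C\eta_d^2$. The finitely many
remaining levels are covered by enlarging $C$, since the ersatz
polynomials of a given level form a bounded set.
\end{proof}

\section{Asymptotics of the ersatz minima}

Near each $\xi_j$, and at scale $1/d$, the dual problem \eqref{dual}
becomes an extremal problem for entire functions. Poisson summation solves
it in the usual way.

\begin{lem}\label{LemExt}
If $h$ is entire of exponential type at most $2\pi$ and maps $\bR$ into
$[-1,1]$, then
\[
\int_\bR|y|\,|\sgn y-h(y)|\,dy\ge\frac16,
\]
with equality for $h=H$.
\end{lem}

\begin{proof}
The integrand is $\Psi(y)=|y|-yh(y)$, and we may suppose that it is
integrable. Its Fourier transform coincides with that of $|y|$, namely
$-1/(2\pi^2z^2)$, for $|z|>1$, and by continuity for $|z|\ge1$. Therefore,
for almost all $y$,
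\[
0\le\sum_{n\in\mathbb Z}\Psi(y+n)=\int_\bR\Psi-\sum_{r\ge1}
\frac{\cos2\pi ry}{\pi^2r^2}.
\]
Letting $y\to0$ gives the inequality. For $h=H$, the periodization of
$\Psi$ is continuous by \eqref{Hdecay} and vanishes at $y=0$, so equality
holds.
\end{proof}

\begin{thm}\label{ThmAsym}
Let $E$ be as in \eqref{DefE} and let $E_*=\max_\cM E$. Then
\[
\lim_{d\to\infty}d^2(m-m_d)=E_*\qquad\text{and}\qquad
\lim_{d\to\infty}d^2\delta_d=\frac{E_*}m .
\]
Every cluster point of a sequence $(\cV_d)$ maximizes $E$ on $\cM$. If
this maximizer is unique, the whole sequence converges to it.
\end{thm}

\begin{proof}
Let $\cU\in\cM$. Parametrize the interval $[a,b]$ of $K$ containing
$\xi_j$ by $x(\theta)=\frac{a+b}2+\frac{b-a}2\cos\theta$, with
$\xi_j=x(\vartheta_j)$ and $\vartheta_j\in(0,\pi)$. As
$\theta\to\vartheta_j$,
\begin{equation}\label{local}
|\cU\rho|(x(\theta))\,|x'(\theta)|=(\beta_j+o(1))\,|\theta-\vartheta_j|,
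\qquad\beta_j=(\xi_j-a)(b-\xi_j)|\cU'(\xi_j)|\rho(\xi_j).
\end{equation}
Note that $E(\cU)=4\pi^2\sum_{j\le k}\beta_j/6$.

We start with the lower bound. By \eqref{c1},
$m-m_d=\int_K|\cU||s-g|\rho$. The functions
$h_{j,d}(y)=g(x(\vartheta_j+2\pi y/d))$ extend to entire functions with
$|h_{j,d}(y)|\le\exp(2\pi|\operatorname{Im}y|)$. From any sequence of
levels, Montel's theorem extracts a subsequence along which, for each $j$,
they converge locally uniformly to a function as in Lemma \ref{LemExt}.
Restrict the integral to disjoint neighborhoods of the $\xi_j$ and
substitute $\theta=\vartheta_j+2\pi y/d$, so that $s$ becomes $\pm\sgn y$.
Then \eqref{local}, Fatou's lemma, and Lemma \ref{LemExt} give
$\liminf d^2(m-m_d)\ge E(\cU)$. Since $\cU$ and the sequence were
arbitrary,
\begin{equation}\label{liminf}
\liminf_{d\to\infty}d^2(m-m_d)\ge E_* .
\end{equation}

Next, consider a subsequence along which $\cV_d$ tends to some
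$\cU\in\cM$, and let $\cU_d\in\cM$ be closest to $\cV_d$. Define
$S\in\cG_d$ by applying Lemma \ref{LemS} to $s$, with $n=d$, on the
intervals where $s$ jumps, and by $S=s$ on the others. From \eqref{dual},
Theorem \ref{ThmRate}, and \eqref{S2},
\[
m-m_d\le\int_K\cV_d\,(s-S)\rho\le\int_K|\cU_d||s-S|\rho+\frac{C\eta_d}d .
\]
The last term is $o(d^{-2})$. By \eqref{M},
$|\cU_d-\cU|\le o(1)\prod_{j\le k}|x-\xi_j|$, so \eqref{S2} allows us to
replace $\cU_d$ by $\cU$ at a cost $o(d^{-2})$. We now insert \eqref{S1}
and make the same substitution as before. Dominated convergence, justified
by \eqref{Hdecay}, and the equality case of Lemma \ref{LemExt} give
$\limsup d^2(m-m_d)\le E(\cU)$ along the subsequence. Comparing with
\eqref{liminf}, we find that $E(\cU)=E_*$ and that $d^2(m-m_d)\to E_*$
along the subsequence. Every subsequence of $(\cV_d)$ has a convergent
subsequence, so the claims on $m_d$ and $\cV_d$ follow. The claim on
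$\delta_d$ results from $\|\cV_d\|_1-m=O(\eta_d^2)=o(d^{-2})$.
\end{proof}

The function $E$ is affine in each parameter $\zeta_j$ of \eqref{M}. It is
thus enough to compare the $2^{N-k}$ elements of $\cM$ whose roots all lie
in $K$. If only one of them attains $E_*$, it is the limit of $(\cV_d)$.
Notice also that $E_*>0$ when $k\ge1$, so that, $(m_d)$ being
nondecreasing, no level is exact. When $k=0$, the function $s$ agrees
almost everywhere with an element of $\cG_d$, and every level is exact.

\begin{ex}
Let $w=1$.

(a) For $K=[-1,1]$, the minimizer is $2^{-N}U_N$, where $U_N$ is the usual
Chebyshev polynomial of the second kind, and $m=2^{1-N}$. As
$(1-\xi^2)|U_N'(\xi)|=N+1$ at each root, we get
$d^2\delta_d\to\pi^2N(N+1)/3$. The constant $\pi^2$ in Theorem
\ref{ThmApriori} therefore cannot be lowered below $\pi^2/3$.

(b) For $K=[0,5]\cup[8,9]$ and $N=2$, one checks on \eqref{orth} that
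$\cM$ consists of the polynomials $(x-2)(x-\zeta)$, $\zeta\in[5,8]$, and
that $m=36$. Here $E=4\pi^2(\zeta-2)$. Hence $\cV_d\to(x-2)(x-8)$ and
$m_d=36-24\pi^2/d^2+o(d^{-2})$.

(c) For $K=[-1,-c]\cup[c,1]$ with $0<c<1$ and $N=1$, an example from
\cite{FL}, we have $k=0$ and $E=0$. Every $x-\zeta$ with $|\zeta|\le c$ is
an ersatz polynomial at every level. The last assertion of Theorem
\ref{ThmAsym} thus needs its hypothesis.
\end{ex}

\section{Optimality of the rate}\label{SecSharp}

We first show that no smoothness of the weight removes the term $d^{-2}$
from Theorem \ref{ThmRate}.

\begin{prop}
Let $N=1$, $w=1$, and $K=[-1,1]\cup[2,2+t]$. For a dense set of
$t\in[1/2,1]$, every sequence of ersatz polynomials satisfies
$\limsup_{d\to\infty}d^2\,|\cV_d-\cU|\ge1$, where $\cU=x-t/2$ is the
unique element of $\cM$.
\end{prop}

\begin{proof}
For $|y|\le1$, we have
\[
\|x-y\|_1=1+y^2-ty+2t+t^2/2,\qquad\ers{x-y}=f_d(y)-ty+2t+t^2/2,
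\]
where $f_d(y)$ is the ersatz norm of $x-y$ on $[-1,1]$. By convexity, the
first formula identifies $\cU$ and shows that $\|x-y\|_1\ge m+1/4$ for
$|y|\ge1$. By Theorem \ref{ThmApriori}, the root of $\cV_d$ thus lies in
$(-1,1)$ for large $d$, uniformly in $t$. Let $y_d(t)$ be the largest
maximizer of $ty-f_d(y)$ on $[-1,1]$. It is an upper semicontinuous
function of $t$, and the Lipschitz function
\[
t\mapsto m-m_d=1-t^2/4+\max_{|y|\le1}\,(ty-f_d(y))
\]
has derivative $y_d(t)-t/2$ almost everywhere. Since
$E_*=2\pi^2(1-t^2/4)/3$, Theorem \ref{ThmAsym} gives, for
$1/2\le t_1<t_2\le1$,
\[
\lim_{d\to\infty}\int_{t_1}^{t_2}d^2\big(t/2-y_d(t)\big)\,dt
=\frac{\pi^2}6(t_2^2-t_1^2)>t_2-t_1 .
\]
The relatively open set $\{t:d^2(t/2-y_d(t))>1\}$ therefore meets any
given subinterval once $d$ is large. By Baire's theorem, the points
belonging to infinitely many of these sets are dense.
\end{proof}

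The program of level $d$ involves the weight only through the moments
$\int_{I_\ell}x^i\rho$, $i\le d+N$. The other term of the rate is a
limitation of these data. To see it, we combine the standard device of
matching moments with a gliding hump.

\begin{prop}
Let $K$ and $N$ be arbitrary, and let $\Omega$ be a concave modulus of
continuity with $\Omega(t)/t\to\infty$ as $t\to0$. For each $d$, let
$\mathcal A_d(\rho)\in\bP_N$ be any function of the moments
$\int_{I_\ell}x^i\rho$, $i\le d+N$, $\ell=1:L$. There is a weight with
$\omega\le C\Omega$ for which \eqref{genuine} has a unique solution
$\cU_\rho$ and
\[
\limsup_{d\to\infty}\ \frac{d}{\Omega(1/d)}\,
\|\mathcal A_d(\rho)-\cU_\rho\|>0 .
\]
\end{prop}

\begin{proof}
Assume that $I_1=[-1,1]$. Let $\rho_0$ equal $1$ on $I_1$ and $\eps$
elsewhere, and let $\mathcal B$ be the closed ball of radius $\eps/2$
about $\rho_0$ in $C(K)$. For small $\eps>0$ and all $\rho\in\mathcal B$,
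the minimizers are close to $2^{-N}U_N$. Their roots then lie in $(-1,1)$
and are uniformly separated from each other and from $\pm1$. By \eqref{M},
the minimizer $\cU_\rho$ is unique, and hence depends continuously on
$\rho$. Let $s_\rho$ be its sign.

Let $F_n=(1-x^2)^{3/2}T_n$ on $I_1$ and $F_n=0$ elsewhere. For $n\ge5$,
this function is orthogonal to $\bP_{n-5}$ on every $I_\ell$, and
$|F_n|\le1$, $|F_n'|\le2n$. Suppose that $\rho$ and
$\tilde\rho=\rho+\Omega(1/n)F_n$ belong to $\mathcal B$. Let
$\xi=\cos\vartheta$ be a root of $\cU_\rho$ and let
$Q=\cU_\rho/(x-\xi)$. Using \eqref{orth} for both weights, and the
Lipschitz dependence of simple roots on the coefficients,
\[
\Omega(1/n)\bigg|\int_KQs_\rho F_n\bigg|
=\bigg|\int_KQ\,(s_\rho-s_{\tilde\rho})\,\tilde\rho\bigg|
\le C\|\cU_\rho-\cU_{\tilde\rho}\| .
\]
On $I_1$, the piecewise polynomial $Qs_\rho$ jumps only at $\xi$. Two
integrations by parts give
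\[
\int_KQs_\rho F_n=\int_0^\pi(Qs_\rho)(\cos\theta)\sin^4\theta\cos n\theta
\,d\theta=\pm\frac{2Q(\xi)\sin^4\vartheta\,\sin n\vartheta}n+O(n^{-2}).
\]
Moreover, $|\sin n\vartheta|+|\sin(n+1)\vartheta|\ge|\sin\vartheta|$. For
each $\rho$ in the interior of $\mathcal B$, there are thus infinitely
many $n$ such that
\begin{equation}\label{move}
\|\cU_\rho-\cU_{\tilde\rho}\|\ge4c\,\Omega(1/n)/n,
\end{equation}
with $c>0$ independent of $\rho$.

We now construct $\rho_i=\rho_{i-1}+\eps_i\Omega(1/n_i)F_{n_i}$ with
$\eps_i\in\{0,1\}$. Choose a large $n_i$ satisfying \eqref{move} for
$\rho=\rho_{i-1}$, and set $d_i=n_i-N-5$. The two candidates for $\rho_i$
have the same moments up to order $d_i+N$, so one of them satisfies
\[
\|\mathcal A_{d_i}(\rho_i)-\cU_{\rho_i}\|\ge2c\,\Omega(1/n_i)/n_i .
\]
We let the $n_i$ grow so fast that $\Omega(1/n_1)<\eps/4$ and
\[
\Omega(1/n_{i+1})\le\tfrac12\Omega(1/n_i),\qquad
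n_{i+1}\Omega(1/n_{i+1})\ge2n_i\Omega(1/n_i).
\]
By continuity, we can also ask that
$\|\cU_\rho-\cU_{\rho_i}\|\le c\,\Omega(1/n_i)/n_i$ for all
$\rho\in\mathcal B$ within distance $2\Omega(1/n_{i+1})$ of $\rho_i$. The
limit $\rho$ of the $\rho_i$ is such a function, and
$\mathcal A_{d_i}(\rho)=\mathcal A_{d_i}(\rho_i)$. This gives the
announced lower bound along $(d_i)$. Finally, summing two geometric series
and using that $\Omega(t)/t$ is nonincreasing,
\[
\omega(t)\le2t\sum_{n_i\le1/t}n_i\Omega(1/n_i)
+2\sum_{n_i>1/t}\Omega(1/n_i)\le8\,\Omega(t).\qedhere
\]
\end{proof}

\end{document}
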